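# A CONVERGENCE CRITERION AND THE LIMIT SETS FOR INCREMENTS OF THE PARTIALLY OBSERVED EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study increments of length $h_n\to0$ of the uniform empirical process, observed on arbitrary deterministic sets and normed by $(2h_n\lambda_n)^{1/2}$ with $\lambda_n$ nondecreasing. We give necessary and sufficient conditions for their almost sure Hausdorff convergence to the Strassen set. For non-overlapping windows, under growth conditions on the design and the norming, we also determine all subsequential Hausdorff limits. These need not be Strassen balls. We compute them for nested designs and equidistant grids. The grids show that a theorem of Dindar fails without a further hypothesis.

*Key words and phrases.* Empirical processes, functional laws of the iterated logarithm, Hausdorff distance.

## 1. INTRODUCTION AND STATEMENT OF MAIN RESULTS

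Let $U_1,U_2,\dots$ be independent uniform $(0,1)$ variables on a complete probability space. Write $F_n$ for the empirical distribution function of the first $n$ of them, and put $\alpha_n(t)=n^{1/2}(F_n(t)-t)$ and
$$\xi_n(h,t;s)=\alpha_n(t+sh)-\alpha_n(t),\qquad 0\le t\le 1-h,\quad 0\le s\le1. \tag{1.1}$$

We work with bounded functions on $[0,1]$ and the sup-norm $\|\cdot\|$. Set $J(f)=\int_0^1\dot f^2$ if $f$ is absolutely continuous with $f(0)=0$, and $J(f)=\infty$ otherwise. The sets $\mathcal S(c)=\{J\le c\}$ are compact, and $\mathcal S=\mathcal S(1)$ is the Strassen set. Put $\delta(A,B)=\sup_{f\in A}\operatorname{dist}(f,B)$ and $\Delta(A,B)=\max\{\delta(A,B),\delta(B,A)\}$.

A *design* consists of bandwidths $h_n\in(0,1)$ and nonempty deterministic sets $T_n\subseteq[0,1-h_n]$. Given norming constants $\lambda_n>0$, let
$$\Theta_n=\{(2h_n\lambda_n)^{-1/2}\xi_n(h_n,t;\cdot):t\in T_n\}. \tag{1.2}$$
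The classical bandwidth conditions are

- (H1) $h_n\downarrow0$ and $nh_n\uparrow\infty$,
- (H2) $nh_n/\log n\to\infty$.

The fully observed case is due to Deheuvels and Mason [6].

**Theorem A.** *Assume (H1), (H2) and $\log(1/h_n)/\log\log n\to\infty$. If $T_n=[0,1-h_n]$ and $\lambda_n=\log(1/h_n)$, then with probability 1,*
$$\lim_{n\to\infty}\Delta(\Theta_n,\mathcal S)=0. \tag{1.3}$$

Dindar [7] considered sets $T_n$ of $N_n$ points, depending on $n$ only through $N_n=\lfloor y_n\rfloor$, where $y_n\uparrow\infty$ and $y_n/n\downarrow0$. Besides (H1) and (H2), he assumed

- (H3) $\log N_n/\log\log n\to\infty$,
- (H4) $\log N_n/\log(1/h_n)\to d\in[0,\infty]$.

His Theorem 1.1 asserts (1.3), with $\lambda_n=\log N_n+\log\log n$ if $d<1$ and $\lambda_n=\log(1/h_n)$ if $d\ge1$. His Remark 1.2 announces inner and outer inclusions when (H3) fails.

The number of points cannot settle the question by itself. The points may crowd into one window, and they may move as $n$ grows. The second effect already invalidates the assertion for equidistant grids, for every $d<1$ (Theorem 3.2).

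Theorem A has been extended to function-indexed processes by Mason [13] and to ranges of bandwidths by Varron [16]. Berthet [1, 2, 3] obtained rates, in [2, 3] with conditions on the locations of the increments. The different behaviour of large increments was studied by Book and Shore [4] and Deheuvels [5]. As far as we know, necessary and sufficient conditions for general designs, and the subsequential Hausdorff limits, have not been obtained before.

Our standing assumption is

- (C0) $h_n\to0$, and $\lambda_n$ is nondecreasing.

Define integers $k_n,j_n$ by $2^{k_n}\le n<2^{k_n+1}$ and $2^{-j_n-1}<h_n\le2^{-j_n}$. An *observation* is a pair $(n,t)$ with $t\in T_n$, and its *cell* is the triple $(k_n,j_n,\lfloor2^{j_n+1}t\rfloor)$. Let $\mathcal Q_n$ be the set of cells of the observations with index $n$, and put
$$M_n=\#\mathcal Q_n,\qquad V_n=\#\bigcup_{m\le n}\mathcal Q_m.$$
Thus $M_n$ counts the essentially different windows in use at time $n$, while $V_n$ counts all those used so far, in time, scale and position. Norming by a count of visited blocks is an idea of Weber [17] and Lifshits and Weber [12].

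**Theorem 1.1.** *Under (C0), statement (1.3) holds with probability 1 if and only if*
$$\frac{\log M_n}{\lambda_n}\to1,\qquad\frac{\log V_n}{\lambda_n}\to1,\qquad\frac{nh_n}{\lambda_n}\to\infty. \tag{1.4}$$
*These conditions imply $\lambda_n/\log\log n\to\infty$.*

To describe what happens when the first two conditions fail, put
$$a=\liminf_{n\to\infty}\frac{\log M_n}{\lambda_n},\qquad\rho=\limsup_{n\to\infty}\frac{\log V_n}{\lambda_n}.$$
Let $D_n$ be the number of distinct sets among $T_1,\dots,T_n$, and consider the conditions

- (C1) $\lambda_n\to\infty$ and $nh_n/\lambda_n\to\infty$,
- (C2) $M_n\to\infty$, and $\log D_n=O(\lambda_nM_n^\varepsilon)$ for every $\varepsilon>0$.

**Theorem 1.2.** *Assume (C0) and (C1). The following hold with probability 1.*

*(i) If $\rho<\infty$, then $\delta(\Theta_n,\mathcal S(\rho))\to0$, and $\liminf\operatorname{dist}(f,\Theta_n)=0$ for all $f\in\mathcal S(\rho)$. If $\rho=\infty$, the latter holds for all continuous $f$ with $f(0)=0$.*

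*(ii) If $\rho<\infty$ and (C2) holds, then $\delta(\mathcal S(a),\Theta_n)\to0$, and $\limsup\operatorname{dist}(f,\Theta_n)>0$ for all $f\notin\mathcal S(a)$.*

*Remark 1.1.* Condition (C2) holds if $\log M_n/\log\log n\to\infty$, since $D_n\le n$. It also holds if $M_n\to\infty$ and $D_n\le M_n$. It cannot be omitted from (ii); see Remark 2.1.

We now ask which sets between $\mathcal S(a)$ and $\mathcal S(\rho)$ occur as limits. Call a nonempty compact set $K$ a *limit set* if $\liminf\Delta(\Theta_n,K)=0$. Call the design *separated* if distinct points of each $T_n$ are at least $h_n$ apart. In that case the windows at time $n$ are disjoint and $M_n=\#T_n$.

Fix $r\ge1$ and $x\in(0,\infty)^r$. A *pattern* is a family of cells $p=(p_i)_{i\in I}$ with $\emptyset\ne I\subseteq\{1,\dots,r\}$, and we set $x(p)=\sum_{i\in I}x_i$. An $r$-tuple of cells $q$ *extends* $p$ if $q_i=p_i$ for all $i\in I$. A *cover* of a finite set $\mathcal H$ of $r$-tuples is a set of patterns such that each member of $\mathcal H$ extends one of them. Put
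$$\Phi(\mathcal H,\lambda,x)=\min\Big\{\sum_{p\in\mathcal G}e^{-\lambda x(p)}:\mathcal G\text{ is a cover of }\mathcal H\Big\}.$$
Let $\mathcal H_n$ consist of the $r$-tuples of distinct cells that lie in a common $\mathcal Q_m$ with $m\le n$, and define
$$\kappa(x)=\limsup_{n\to\infty}\lambda_n^{-1}\log\Phi(\mathcal H_n,\lambda_n,x). \tag{1.5}$$
For $r=1$ this is $\rho-x$. Such covers come from the expectation thresholds of Kahn and Kalai [10].

**Theorem 1.3.** *Assume (C0), (C1), (C2) and $\rho<\infty$. Suppose that the design is separated and that $\log M_n/\lambda_n\to a$. Then, with probability 1, every subsequence of $\Theta_n$ has a further subsequence converging to a limit set. The limit sets are exactly the compact sets $K$ such that $\mathcal S(a)\subseteq K\subseteq\mathcal S(\rho)$ and*
$$\kappa(J(f_1),\dots,J(f_r))\ge0\quad\text{for all }r\ge1\text{ and all distinct }f_1,\dots,f_r\in K\setminus\mathcal S(a). \tag{1.6}$$

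*Remark 1.2.* For the designs of Section 3, condition (1.6) becomes $\sum_{f\in K}(J(f)-a)^+\le b$ with an explicit $b$. A limit set is then a Strassen ball together with at most countably many outlying functions, which share one budget of excess energy. Theorems 1.1 and 1.2 allow overlapping windows; Theorem 1.3 does not.

## 2. PROOFS

Conditions (C0) and (C1) are in force until Section 2.4 inclusive. The sets $T_n$ need not be measurable, because every exceptional set below is contained in an event with the stated probability bound.

### 2.1. Facts and notations

Enlarge the probability space to carry the arrival times $\Gamma_i$ of an independent standard Poisson process. The points $(\Gamma_i,U_i)$ form a Poisson process on $(0,\infty)\times[0,1]$. Extend it independently to a Poisson process $\Pi$ of unit intensity on the quadrant, and write $\bar\Pi(R)=\Pi(R)-|R|$.

For an observation $w=(n,t)$, put $R_w=(0,n]\times(t,t+h_n]$ and
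$$Z_w(s)=\frac{\xi_n(h_n,t;s)}{(2h_n\lambda_n)^{1/2}},\qquad Y_w(s)=\frac{\bar\Pi((0,n]\times(t,t+sh_n])}{(2nh_n\lambda_n)^{1/2}}.$$
Then
$$Z_w(s)=\frac{\bar\Pi((0,\Gamma_n]\times(t,t+sh_n])+(\Gamma_n-n)sh_n}{(2nh_n\lambda_n)^{1/2}}. \tag{2.1}$$

The *level* of $n$, and of $(n,t)$, is $\ell=\lfloor\lambda_n\rfloor$. We ignore levels that do not occur, and denote by $n(\ell)$ the last index of level $\ell$. A cell is *of level $\ell$* if it is the cell of some observation of that level. When $\rho<\infty$, the number of such cells is at most
$$V_{n(\ell)}\le e^{(\rho+o(1))\ell}. \tag{2.2}$$

For $0<\eta<1$, sort the observations with a given level and a given cell $(k,j,\iota)$ according to the integer parts of $n/(\eta2^k)$, $h_n/(\eta2^{-j})$ and $t/(\eta2^{-j})$. This gives at most $C_\eta$ *classes*, where $C_\eta$ depends only on $\eta$. Observations in the same class are called *$\eta$-close*.

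**Fact 1.** *Let $\varepsilon>0$. The following hold for all observations $w=(n,t)$ with $n$ large.*

*(a) For $c\ge0$, $\mathbb P(\operatorname{dist}(Y_w,\mathcal S(c))\ge\varepsilon)\le e^{-(c+\gamma)\lambda_n}$, with some $\gamma=\gamma(c,\varepsilon)>0$.*

*(b) If $J(f)<x$, then $\mathbb P(\|Y_w-f\|<\varepsilon)\ge e^{-x\lambda_n}$.*

*(c) If $f$ is continuous and $J>x$ on the closed ball of radius $2\varepsilon$ about $f$, then $\mathbb P(\|Y_w-f\|\le\varepsilon)\le e^{-x\lambda_n}$.*

*Proof.* The argument is standard; see [7]. By [11], a standard Poisson process $\pi$ and a Wiener process $W$ can be coupled so that, for $T\ge1$ and $z>0$,
$$\mathbb P\Big(\sup_{y\le T}|\pi(y)-y-W(y)|\ge C_1\log T+z\Big)\le C_2e^{-C_3z}.$$
Take $T=nh_n$. By (C1), for any $\varepsilon',A>0$ and large $n$, the process $Y_w$ is within $\varepsilon'$ of a copy of $(2\lambda_n)^{-1/2}W$ outside an event of probability $e^{-A\lambda_n}$. By Schilder's theorem [14], $(2\lambda)^{-1/2}W$ satisfies the large deviation principle with speed $\lambda$ and good rate function $J$. The three bounds follow. $\square$

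For a rectangle $R$, let $\omega(R)$ be the supremum of $|\bar\Pi(R')|$ over its subrectangles $R'$.

**Fact 2.** *For $0\le z\le8|R|$, we have $\mathbb P(\omega(R)\ge z)\le32\exp(-z^2/(64|R|))$.*

*Proof.* Let $m(u,y)$ be the $\bar\Pi$-measure of the part of $R$ below and to the left of $(u,y)$. Then $\omega(R)\le4\sup|m|$. Doob's $L^2$ inequality, applied in each variable to $e^{\theta m/2}$, gives
$$\mathbb E\sup e^{\theta m}\le16\,\mathbb Ee^{\theta\bar\Pi(R)}\le16e^{\theta^2|R|}\qquad(|\theta|\le1).$$
Take $\theta=\pm z/(8|R|)$ and use Markov's inequality. $\square$

### 2.2. Preliminary lemmas

**Lemma 2.1.** *For any $\varepsilon,A>0$ there is $\eta>0$ with the following property. For all large $\ell$ and every cell $Q$ of level $\ell$, outside an event of probability at most $e^{-A\ell}$,*
$$\|Y_w-Y_{w'}\|\le\varepsilon,\qquad\|Z_w-Y_w\|\le\varepsilon \tag{2.3}$$
*for all $\eta$-close observations $w,w'$ with level $\ell$ and cell $Q$. If $\rho<\infty$, then $\eta$ can be chosen so that, almost surely, (2.3) holds for all $\eta$-close observations of all large levels.*

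*Proof.* For $Q=(k,j,\iota)$, put $v=2^{k-j}$ and
$$B_Q=(0,2^{k+2}]\times(\iota2^{-j-1},(\iota+3)2^{-j-1}].$$
This box has area $6v$ and contains $R_w$ for every $w$ with cell $Q$. For such $w$ we have $v/2<nh_n<2v$. Hence $j\to\infty$ and $v/\ell\to\infty$ as $\ell\to\infty$, uniformly in $Q$.

Call a subrectangle of $B_Q$ *thin* if its first side is at most $\eta2^k$ or its second side is at most $2\eta2^{-j}$. Every thin rectangle lies in one of $O(1/\eta)$ fixed rectangles of area $16\eta v$. Let $\varepsilon'=\varepsilon/4$, and consider the inequalities
$$\omega(B_Q)\le L\sqrt{v\ell},\qquad\sup_{R\text{ thin}}|\bar\Pi(R)|\le\varepsilon'\sqrt{v\ell},\qquad\max_{n\le2^{k+1}}|\Gamma_n-n|\le\varepsilon'2^k\sqrt{\ell/v}. \tag{2.4}$$
For large $\ell$, their probabilities of failure are at most
$$32e^{-L^2\ell/384},\qquad O(1/\eta)\,e^{-\varepsilon'^2\ell/(1024\eta)},\qquad2e^{-\varepsilon'^22^j\ell/8}.$$
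The first two bounds come from Fact 2. The third comes from the exponential maximal inequality and $\log\mathbb Ee^{\theta(\Gamma_1-1)}\le\theta^2$ for $|\theta|\le1/2$. Choose $L$ large and then $\eta$ small. The sum is then at most $e^{-A\ell}$ for large $\ell$.

Suppose (2.4) holds. The numerators of $Y_w(s)$ and $Y_{w'}(s)$ differ by a signed sum of the $\bar\Pi$-measures of three thin rectangles. The denominators are at least $\sqrt{v\ell}$, and their ratio is $1+O(\eta+1/\ell)$. Therefore
$$\|Y_w-Y_{w'}\|\le3\varepsilon'+L\,O(\eta+1/\ell)\le\varepsilon$$
for small $\eta$ and large $\ell$. Also $|\Gamma_n-n|\le\eta2^k$ for large $\ell$, and $|\Gamma_n-n|h_n\le\varepsilon'\sqrt{v\ell}$. So (2.1) gives $\|Z_w-Y_w\|\le2\varepsilon'$.

For the last assertion, take $A=\rho+2$ and use (2.2) and the Borel–Cantelli lemma. $\square$

**Lemma 2.2.** *If $a<\infty$, then $\delta(\Theta_n,\mathcal S(a))\to0$ almost surely along some deterministic subsequence.*

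*Proof.* Consider indices along which $\log M_n/\lambda_n\to a$. The observations with index $n$ meet at most $C_\eta M_n$ classes. Choose one of them in each such class. By Lemma 2.1 with $A=a+1$ and Fact 1(a), we have $\delta(\Theta_n,\mathcal S(a))\le3\varepsilon$ outside an event of probability at most
$$M_ne^{-(a+1)\ell}+C_\eta M_ne^{-(a+\gamma)\lambda_n}.$$
This tends to $0$ for each $\varepsilon$, and we pass to a further subsequence. $\square$

Given $\lambda$ and $x$, a *packing* of $\mathcal H$ is a function $\nu:\mathcal H\to[0,\infty)$ such that
$$\nu(p):=\sum_{q\text{ extends }p}\nu(q)\le e^{-\lambda x(p)}\quad\text{for every pattern }p.$$
Its total mass is denoted by $|\nu|$. Packings are versions of the spread measures of Talagrand [15] and of [8]. Since $r$ is fixed, we need only an elementary comparison with covers.

Let $\mathcal H^{(\ell)}$ be the set of $r$-tuples of distinct cells that lie in a common $\mathcal Q_m$ with $m$ of level $\ell$.

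**Lemma 2.3.** *(i) The maximal mass of a packing of $\mathcal H$ lies between $2^{-r}\Phi(\mathcal H,\lambda,x)$ and $\Phi(\mathcal H,\lambda,x)$.*

*(ii) If $\kappa(x)>0$, there is $\gamma>0$ such that, for infinitely many $\ell$, the set $\mathcal H^{(\ell)}$ has a packing for $\lambda=\ell$ of mass at least $e^{\gamma\ell}$.*

*Proof.* (i) For any packing $\nu$ and any cover $\mathcal G$, we have $|\nu|\le\sum_{p\in\mathcal G}\nu(p)$. This gives the upper bound.

Now let $\nu$ have maximal mass. Every $q\in\mathcal H$ extends a pattern with $\nu(p)=e^{-\lambda x(p)}$, since otherwise $\nu(q)$ could be increased. These patterns therefore form a cover. Its weight is at most $2^r|\nu|$, because a tuple extends fewer than $2^r$ patterns.

(ii) Take $0<2\gamma<\kappa(x)$. Suppose that $\Phi(\mathcal H^{(\ell)},\ell,x)\le e^{2\gamma\ell}$ for all large $\ell$. The union of optimal covers for the levels $\ell\le\lambda_n$ covers $\mathcal H_n$. It gives $\Phi(\mathcal H_n,\lambda_n,x)=O(e^{2\gamma\lambda_n})$, a contradiction. Now apply (i). $\square$

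The next lemma provides the lower bounds. It deals with the dependence between different times, scales and positions through a truncated second moment of likelihood ratios, a device familiar from minimax testing [9].

**Lemma 2.4.** *Let $\varepsilon,\gamma>0$, and let $f_1,\dots,f_r$ be Lipschitz functions with $J(f_i)<x_i$. For each $\ell$ in an infinite set, let $\nu$ be a packing, for $\lambda=\ell$, of a set $\mathcal H$ of $r$-tuples, with $|\nu|\ge e^{\gamma\ell}$. Suppose that each $q\in\mathcal H$ comes with*

- *observations $w_1(q),\dots,w_r(q)$ with a common index of level $\ell$, cells $q_1,\dots,q_r$, and disjoint rectangles $R_{w_i(q)}$;*
- *an event $E_q$ determined by $\Pi$ outside these rectangles, where $\min_q\mathbb P(E_q)\to1$.*

*Then, with probability tending to 1, there is $q\in\mathcal H$ for which $E_q$ occurs and $\|Y_{w_i(q)}-f_i\|<\varepsilon$ for all $i$.*

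*Proof.* All estimates below are uniform in $q$. For $w_i(q)=(n,t)$, define a function on the quadrant by
$$u_{q,i}(z,y)=\Big(\frac{2\lambda_n}{nh_n}\Big)^{1/2}\dot f_i\Big(\frac{y-t}{h_n}\Big)\mathbf 1_{R_{w_i(q)}}(z,y).$$
Then $\sup|u_{q,i}|\to0$ and $\int u_{q,i}^2=2\lambda_nJ(f_i)$.

For bounded $u>-1$ with bounded support, set $L(u)=e^{-\int u}\prod_{\zeta\in\Pi}(1+u(\zeta))$. This is the density of the Poisson process of intensity $1+u$, and
$$\mathbb E[L(u)L(u')]=\exp\Big(\int uu'\Big). \tag{2.5}$$
Put $L_{q,i}=L(u_{q,i})$ and $L_q=\prod_iL_{q,i}=L(\sum_iu_{q,i})$. Define
$$A_q=E_q\cap\bigcap_{i=1}^r\big\{\|Y_{w_i(q)}-f_i\|<\varepsilon,\ L_{q,i}\le e^{x_i\ell}\big\},\qquad X=\sum_q\nu(q)L_q\mathbf 1_{A_q}.$$

*First moment.* Work under the law $L_q\,d\mathbb P$. The probability of $E_q$ is unchanged. The process $Y_{w_i(q)}-f_i$ is centred, has independent increments, and has variance $O(1/\ell)$ at $s=1$. Writing $u=u_{q,i}$, the variable $\log L_{q,i}$ has mean
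$$\int\{(1+u)\log(1+u)-u\}=(J(f_i)+o(1))\ell$$
and variance $\int(1+u)\log^2(1+u)=O(\ell)$. The inequalities of Kolmogorov and Chebyshev give $\mathbb E[L_q\mathbf 1_{A_q}]\to1$. Hence $\mathbb EX=(1-o(1))|\nu|$.

*Second moment.* Call two cells $Q=(k,j,\iota)$ and $Q'=(k',j',\iota')$ *linked* if
$$B_Q\cap B_{Q'}\ne\emptyset\quad\text{and}\quad2^{|k-k'|+|j-j'|}\le\ell^4.$$
A cell is linked to $O(\ell^4\log^2\ell)$ cells, hence to at most $\ell^5$ for large $\ell$.

Observations $w=(n,t)$ and $w'=(n',t')$ with cells $Q$ and $Q'$ satisfy
$$\frac{|R_w\cap R_{w'}|}{(|R_w||R_{w'}|)^{1/2}}\le\frac{\min(n,n')\min(h_n,h_{n'})}{(nn'h_nh_{n'})^{1/2}}\le2\cdot2^{-(|k-k'|+|j-j'|)/2}.$$
Consequently $|\int u_{q,m}u_{q',i}|=O(1/\ell)$ whenever $q_m$ and $q'_i$ are not linked.

Let $I(q,q')$ be the set of those $i$ for which $q'_i$ is linked to some $q_m$. On $A_{q'}$, bound $L_{q',i}$ by $e^{x_i\ell}$ for $i\in I(q,q')$. Apply (2.5) to $L_q$ and the product of the remaining factors. This gives
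$$\mathbb E[L_q\mathbf 1_{A_q}L_{q'}\mathbf 1_{A_{q'}}]\le(1+o(1))\exp\Big(\ell\sum_{i\in I(q,q')}x_i\Big).$$
Fix $q$ and $I\ne\emptyset$. Each $q'$ with $I(q,q')=I$ extends one of at most $(r\ell^5)^r$ patterns indexed by $I$. Each of these patterns has mass at most $\exp(-\ell\sum_{i\in I}x_i)$. Therefore
$$\mathbb EX^2\le(1+o(1))\big\{|\nu|^2+2^r(r\ell^5)^r|\nu|\big\}=(1+o(1))|\nu|^2.$$
It follows that $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\to1$. $\square$

We shall use the fact that if the probabilities of a sequence of events tend to 1, then almost surely infinitely many of the events occur.

### 2.3. Proof of Theorem 1.2

**2.3.1. Part (i).** Let $\rho<\infty$ and $\varepsilon>0$. Take $\eta$ from Lemma 2.1, and choose one observation in each class. By (2.2) and Fact 1(a), the probability that some chosen $w$ of level $\ell$ has $\operatorname{dist}(Y_w,\mathcal S(\rho))\ge\varepsilon$ is at most $C_\eta e^{-(\gamma-o(1))\ell}$. This is summable. By (2.3), almost surely $\delta(\Theta_n,\mathcal S(\rho))\le3\varepsilon$ for large $n$. This also settles the case $\rho=0$.

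Now let $0<\rho\le\infty$, and let $f$ be Lipschitz with $J(f)<x<\rho$. Lemma 2.3(ii) with $r=1$ shows that infinitely many levels $\ell$ have at least $e^{(x+\gamma)\ell}$ cells. Keep $\lceil e^{(x+\gamma)\ell}\rceil$ of them. Give each the mass $e^{-x\ell}$ and one observation of level $\ell$.

Apply Lemma 2.4 with $E_q$ the sure event, and Lemma 2.1 with $A=x+\gamma+1$. With probability tending to 1, one of these observations has $\|Z_w-f\|<2\varepsilon$. Thus $\liminf\operatorname{dist}(f,\Theta_n)=0$ almost surely. A countable family of such $f$ is dense in $\mathcal S(\rho)$, or, when $\rho=\infty$, in the continuous functions vanishing at $0$. This proves (i).

**2.3.2. Part (ii).** The second assertion follows from Lemma 2.2. For the first, compactness of $\mathcal S(a)$ reduces us to proving $\operatorname{dist}(f,\Theta_n)\to0$ almost surely for one $f$, where $f=0$ or $J(f)<a$.

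Choose one point of $T_n$ from each cell whose third coordinate lies in a suitable residue class modulo 3. This gives a set $T'_n$ of at least $M_n/3$ points with disjoint windows. We claim that for some $\beta>0$ and all large $n$,
$$\mathbb P\big(\|Y_{(n,t)}-f\|\ge\varepsilon\text{ for all }t\in T'_n\big)\le\exp(-\lambda_nM_n^\beta). \tag{2.6}$$
If $f=0$, independence and Fact 1(a) give the bound $\exp(-\gamma\lambda_nM_n/3)$, which suffices. If $J(f)<x<a'<a$, Fact 1(b) gives the bound $\exp(-M_ne^{-x\lambda_n}/3)$. Since $\lambda_n\le(\log M_n)/a'$ for large $n$, any $\beta<1-x/a'$ will then do.

Number the distinct sets $T_n$ in order of first appearance. If $T_n$ has number $m$, then $m\le D_n$. By (C2), for large $n$ the right side of (2.6) is at most $m^{-2}e^{-(\rho+2)\ell}$.

Group the indices $n$ of level $\ell$ according to $m$, $k_n$, $j_n$ and the integer parts of $n/(\eta2^{k_n})$ and $h_n/(\eta2^{-j_n})$. For given $\ell$ and $m$ there are $O(V_{n(\ell)})$ groups. Choose one index in each group. By (2.2), the probabilities (2.6) are summable over the chosen indices.

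If $n$ and $n'$ belong to the same group, then $(n,t)$ and $(n',t)$ are $\eta$-close for every $t\in T_n$. The Borel–Cantelli lemma and (2.3) now give $\operatorname{dist}(f,\Theta_n)\le3\varepsilon$ for all large $n$. $\square$

*Remark 2.1.* Take $h_n=2^{-\lceil k_n/2\rceil}$ and $\lambda_n=\log(k_n+2)$. For each large $k$, fix $k$ pairs of points such that all $2k$ windows are disjoint. As $n$ runs through $[2^k,2^{k+1})$, let $T_n$ run through the $2^k$ ways of choosing one point from each pair. Here $a=1$ and $\rho=2$.

Let $1/2<x<J(f)\le1$, and let $\varepsilon$ be small. By Lemma 2.1 and Fact 1(c), the probability that both points of a given pair produce an increment within $\varepsilon$ of $f$ during the block is $O(k^{-2x})=o(1/k)$. So, with probability tending to 1, every pair contains a point that never does so, and some $T_n$ consists entirely of such points. Hence $\limsup\operatorname{dist}(f,\Theta_n)\ge\varepsilon$ almost surely, although $f\in\mathcal S(a)$.

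### 2.4. Proof of Theorem 1.3

The nonempty compact subsets of $\mathcal S(\rho)$ form a compact metric space under $\Delta$. Theorem 1.2 therefore gives the subsequence assertion, and shows that every limit set lies between $\mathcal S(a)$ and $\mathcal S(\rho)$.

The function $\kappa$ is finite, because $M_n\to\infty$ and $\rho<\infty$. By its definition, whenever $x_i\le y_i$ for all $i$,
$$\min_i(y_i-x_i)\le\kappa(x)-\kappa(y)\le\sum_i(y_i-x_i). \tag{2.7}$$
In particular $\kappa$ is continuous.

**2.4.1. First step: (1.6) is necessary.** Fix a rational vector $x$ with $\kappa(x)<0$, a rational $\varepsilon>0$, and functions $g_1,\dots,g_r$ from a countable dense subset of $C[0,1]$. Suppose that the $g_i$ are more than $2\varepsilon$ apart, and that $J>x_i$ on the closed ball of radius $6\varepsilon$ about $g_i$. We show that, almost surely, only finitely many $\Theta_n$ meet all the open balls of radius $\varepsilon$ about the $g_i$.

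Let $\mathcal G_\ell$ be an optimal cover for $\Phi(\mathcal H_{n(\ell)},\lambda_{n(\ell)},x)$. Since $\kappa(x)<0$ and $\lambda_{n(\ell)}<\ell+1$,
$$\sum_\ell\sum_{p\in\mathcal G_\ell}e^{-\ell x(p)}<\infty. \tag{2.8}$$
For $p=(p_i)_{i\in I}\in\mathcal G_\ell$, consider the families $(w_i)_{i\in I}$ of distinct observations with cells $p_i$ and a common index of level $\ell$. Sort these families according to the classes of their members. There are at most $C_\eta^r$ types, and we choose one family of each type.

By separation, the rectangles of a chosen family are disjoint. Fact 1(c) and independence give, for large $\ell$,
$$\mathbb P(\|Y_{w_i}-g_i\|\le3\varepsilon\text{ for all }i\in I)\le e^{-\ell x(p)}. \tag{2.9}$$
By (2.8), almost surely only finitely many of these events occur.

Suppose now that $\|Z_{(n,t_i)}-g_i\|<\varepsilon$ for $i=1,\dots,r$, with $n$ of a large level $\ell$. The $t_i$ are distinct, so their cells form a member of $\mathcal H_{n(\ell)}$. That member extends some $p\in\mathcal G_\ell$. By (2.3), the event in (2.9) occurs for the chosen family of the corresponding type. This proves the claim, simultaneously for the countably many choices of $x$, $\varepsilon$ and $(g_i)$.

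Let $K$ be a limit set that violates (1.6) at $f_1,\dots,f_r$. By continuity of $\kappa$ and lower semicontinuity of $J$, one of these choices has $\|f_i-g_i\|<\varepsilon$ for all $i$. Then infinitely many $\Theta_n$ meet all the balls, a contradiction.

**2.4.2. Second step: (1.6) is sufficient.** The family of sets described in the theorem is separable under $\Delta$, and the family of limit sets is closed. It suffices to fix one such $K$ and $\varepsilon>0$, and to show that almost surely
$$\liminf_{n\to\infty}\Delta(\Theta_n,K)\le4\varepsilon. \tag{2.10}$$
If $\delta(K,\mathcal S(a))\le\varepsilon$, this follows from Lemma 2.2 and Theorem 1.2(ii).

Otherwise choose distinct $f_1,\dots,f_r\in K\setminus\mathcal S(a)$ with
$$\delta\big(K,\mathcal S(a)\cup\{f_1,\dots,f_r\}\big)\le\varepsilon.$$
Choose Lipschitz functions $g_i$ and numbers $x_i$ with $\|g_i-f_i\|<\varepsilon$ and $J(g_i)<x_i<J(f_i)$. By (1.6) and (2.7), $\kappa(x)>0$. Lemma 2.3(ii) then provides packings of $\mathcal H^{(\ell)}$ for infinitely many $\ell$.

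For $q\in\mathcal H^{(\ell)}$, choose an index $n$ of level $\ell$ and points $t_1,\dots,t_r\in T_n$ with cells $q_1,\dots,q_r$. Let
$$E_q=\big\{\operatorname{dist}(Y_{(n,t)},\mathcal S(a))<\varepsilon\text{ for all }t\in T_n\setminus\{t_1,\dots,t_r\}\big\}.$$
By separation, this event is determined by $\Pi$ outside the $r$ rectangles. By Fact 1(a), its probability is at least $1-M_ne^{-(a+\gamma)\lambda_n}$, which tends to 1.

Lemma 2.4, applied to $g_1,\dots,g_r$, and (2.3) show that almost surely there are infinitely many $n$ with the following property. For each $i$, some element of $\Theta_n$ is within $3\varepsilon$ of $f_i$, and all remaining elements are within $2\varepsilon$ of $\mathcal S(a)$. Since also $\delta(\mathcal S(a),\Theta_n)\to0$, we obtain (2.10). $\square$

### 2.5. Proof of Theorem 1.1

We first note that, under (C0) and $\lambda_n\to\infty$,
$$\sum_kM_{2^k}\exp(-\rho'\lambda_{2^k})<\infty\qquad\text{whenever }\rho'>\rho. \tag{2.11}$$
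Indeed, the sets $\mathcal Q_{2^k}$ are disjoint, so the terms of level $\ell$ sum to at most $V_{n(\ell)}e^{-\rho'\ell}$, and (2.2) applies.

*Sufficiency.* Assume (1.4). Since $V_n>k_n$, we have $\lambda_n\to\infty$. So (C1) holds and $a=\rho=1$. By (2.11), $\sum_k\exp(-\varepsilon\lambda_{2^k})<\infty$ for every $\varepsilon>0$. The terms are nonincreasing, so $k\exp(-\varepsilon\lambda_{2^k})$ is bounded. Hence $\lambda_n/\log\log n\to\infty$. Thus (C2) holds by Remark 1.1, and Theorem 1.2 gives (1.3).

*Necessity.* Assume that (1.3) holds almost surely. Every $g\in\Theta_n$ satisfies
$$g(s)\ge-s\,(nh_n/2\lambda_n)^{1/2}.$$
For $0<\tau<1$, the function $-\tau^{-1/2}\min(s,\tau)$ belongs to $\mathcal S$. Evaluating at $s=\tau$ gives $\liminf nh_n/(2\lambda_n)\ge1/\tau$. Hence $nh_n/\lambda_n\to\infty$.

Suppose that $\lambda_n$ were bounded. For any $t_n\in T_n$, the normalized binomial variable $Z_{(n,t_n)}(1)$ would converge in law to a nondegenerate normal variable. This contradicts (1.3), since $|f(1)|\le1$ on $\mathcal S$. So (C1) holds.

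Theorem 1.2(i) now forces $\rho\le1$, and Lemma 2.2 forces $a\ge1$. Since $M_n\le V_n$, we obtain (1.4). $\square$

## 3. APPLICATIONS

In this section $\log\log n$ stands for $\log\log\max(n,16)$. Let $\mathfrak K(a,b,\sigma)$ be the family of compact sets $K$ such that
$$\mathcal S(a)\subseteq K\subseteq\mathcal S(\sigma),\qquad\sum_{f\in K}(J(f)-a)^+\le b.$$

**Lemma 3.1.** *Assume the hypotheses of Theorem 1.3. Let $b\ge0$ and $\rho\le\sigma<\infty$, and suppose that the following hold for large $n$.*

*(a) There are at most $e^{(b+o(1))\lambda_n}$ sets, each of at most $e^{(a+o(1))\lambda_n}$ cells, such that every $\mathcal Q_m$ with $m\le n$ is contained in one of them.*

*(b) There is $G=G_n\subseteq\{1,\dots,n\}$, with $\min G\to\infty$ and $\#G\ge e^{(b-o(1))\lambda_n}$, such that for $m\in G$ and $m'\in G\setminus\{m\}$,*
$$M_m\ge e^{(a-o(1))\lambda_n},\qquad\#(\mathcal Q_m\cap\mathcal Q_{m'})\le\theta M_m,\qquad\text{where }0\le\theta\le e^{(a-\sigma+o(1))\lambda_n}.$$

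*Then, with probability 1, the family of limit sets is $\mathfrak K(a,b,\sigma)$.*

*Proof.* Covering $\mathcal H_n$ by its own members and using (a), we get $\kappa(x)\le b-\sum_i(x_i-a)$. So every limit set belongs to $\mathfrak K(a,b,\sigma)$.

For the converse, it suffices to prove $\kappa(x)\ge0$ when $a<x_i\le\sigma$ and $\sum_i(x_i-a)\le b$. The case $r=1$ then also gives the inclusion $K\subseteq\mathcal S(\rho)$.

Choose $m$ uniformly in $G$, and then $q$ uniformly among the $r$-tuples of distinct cells of $\mathcal Q_m$. For a pattern $p$, let $\mu(p)$ be the number of $m'\in G$ such that $\mathcal Q_{m'}$ contains all the cells of $p$. For each nonempty $I$, the expectation of $\mu((q_i)_{i\in I})-1$ is at most $\#G\,\theta^{\#I}$. By Markov's inequality, with probability at least $1/2$,
$$\mu((q_i)_{i\in I})\le1+2^{r+1}\#G\,\theta^{\#I}\quad\text{for all nonempty }I.$$
Let $\nu$ be the law of $q$ restricted to this event. For any pattern $p$ indexed by $I$,
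$$\nu(p)\le\Big(\frac1{\#G}+2^{r+1}\theta^{\#I}\Big)e^{-(a-o(1))\lambda_n\#I}\le e^{-\lambda_nx(p)+o(\lambda_n)},$$
because $x(p)\le a\,\#I+b$ and $x(p)\le\sigma\,\#I$. So a multiple $e^{-o(\lambda_n)}\nu$ is a packing of $\mathcal H_n$. Lemma 2.3(i) gives $\kappa(x)\ge0$. $\square$

Under (H1), the integers $k_m$ and $j_m$ are nondecreasing, and the pair $(k_m,j_m)$ takes $O(\log n)$ values for $m\le n$. We use this in the next two proofs.

**Theorem 3.1.** *Assume (H1) and $T_n\subseteq T_{n+1}$ for all $n$. Put $\lambda_n=\log M_n+\log\log n$, and suppose that $nh_n/\lambda_n\to\infty$.*

*(i) We have $\rho=1$, and (1.3) holds with probability 1 if and only if $\log M_n/\log\log n\to\infty$.*

*(ii) Suppose that the design is separated, $M_n\to\infty$, and $\log M_n/\log\log n\to c\in[0,\infty)$. Then, with probability 1, the family of limit sets is*
$$\mathfrak K\Big(\frac c{1+c},\frac1{1+c},1\Big).$$

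*Proof.* (i) The sequence $M_n$ is nondecreasing, so (C0) and (C1) hold, and $V_n=O(M_n\log n)$. Thus $\rho\le1$. With $\rho'=1$, the terms in (2.11) equal $1/(k\log2)$ for large $k$, so the series diverges. Hence $\rho=1$. The criterion follows from Theorem 1.1.

(ii) Here $D_n\le M_n$, so (C2) holds. The sets $\mathcal Q_m$ with a given pair $(k_m,j_m)$ are nested. This gives condition (a) of Lemma 3.1 with $a=c/(1+c)$ and $b=1-a$. Condition (b) holds with $\theta=0$ and
$$G=\{2^k:k_n/2\le k\le k_n\}. \tag{3.1}$$
Lemma 3.1 with $\sigma=1$ completes the proof. $\square$

*Remark 3.1.* Part (i) contains Theorem A. It also proves Theorem 1.1(i) of [7] for nested separated designs. For these designs, part (ii) replaces the two inclusions of [7, Remark 1.2] by the complete list of limit sets.

**Theorem 3.2.** *Assume (H1), and (H4) with $d<1$, where $N_n\uparrow\infty$ and $N_{n+1}-N_n\le1$ for large $n$. For large $n$, let*
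$$T_n=\Big\{\frac i{N_n+1}:1\le i\le N_n\Big\},\qquad\lambda_n=\log N_n+\log\log n,$$
*and suppose that $nh_n/\lambda_n\to\infty$.*

*(i) Under (H3), we have $\rho=\min(2,1/d)$, where $1/0=\infty$. With probability 1, the family of limit sets is $\mathfrak K(1,1,\rho)$.*

*(ii) If $\log N_n/\log\log n\to c\in[0,\infty)$ and $d<1/2$, then with probability 1 the family of limit sets is $\mathfrak K(a,b,a+b)$, where $a=c/(1+c)$ and $b=\max(1,c)/(1+c)$.*

*Proof.* Finitely many indices play no role, so we may assume that the design is separated. Then $M_n=N_n$ and $D_n\le N_n$, so (C2) holds. In both cases $\log N_n/\lambda_n\to a$, with $a=1$ in case (i). Put $b=\max(a,1-a)$.

The triple $(k_m,j_m,N_m)$ determines $\mathcal Q_m$, and it takes $O(N_n+\log n)$ values for $m\le n$. This gives condition (a) of Lemma 3.1 and $\rho\le a+b$. Also $V_n=O(h_n^{-1}\log n)$, so $\rho\le1/d$ in case (i). We take $\sigma=a+b$ if $d<1/2$, and $\sigma=1/d$ otherwise.

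If $a<1/2$, condition (b) holds with the set (3.1) and $\theta=0$.

Suppose that $a\ge1/2$, so that $b=a$. For each prime $P\in[N_n/2,N_n]$, choose an index $m\le n$ with $N_m+1=P$, and let $G$ be the set of these indices. By Chebyshev's estimate for primes, $\#G=N_n^{1-o(1)}$.

Let $m,m'\in G$ correspond to primes $P\ne P'$. A common cell requires $|i/P-i'/P'|<h_m$ for some $1\le i<P$ and $1\le i'<P'$. The integer $iP'-i'P$ is then nonzero, determines $i$, and has absolute value less than $h_mN_n^2$. So there are at most $2h_mN_n^2$ common cells, and none if $h_mN_n^2\le1$.

By (H4), we may take $\theta=0$ when $d<1/2$, and $\theta=N_n^{1-1/d+o(1)}$ when $d\ge1/2$. Lemma 3.1 applies. Finally, $\mathcal S(a)\cup\{f\}$ is a limit set when $J(f)=\sigma$, so $\rho=\sigma$. $\square$

*Remark 3.2.* The hypotheses of [7, Theorem 1.1(i)] imply those of Theorem 3.2(i). Under all of them, then, (1.3) fails almost surely for the equidistant grid. The blocking argument in [7] controls only the points in use at the end of each block, whereas the successive grids pass through many more windows.

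We close with the consequence for kernel estimators of the uniform density. Let $\psi$ be left-continuous, of bounded variation, and zero outside $(0,1]$. Put
$$\hat f_n(t)=\frac1{nh_n}\sum_{i=1}^n\psi\Big(\frac{U_i-t}{h_n}\Big),\qquad S_n^\pm=\Big(\frac{nh_n}{2\lambda_n}\Big)^{1/2}\sup_{t\in T_n}\pm\big(\hat f_n(t)-\mathbb E\hat f_n(t)\big).$$

**Theorem 3.3.** *Under (C0), (C1), (C2) and $\rho<\infty$, with probability 1,*
$$\liminf_{n\to\infty}S_n^\pm=\Big(a\int\psi^2\Big)^{1/2},\qquad\limsup_{n\to\infty}S_n^\pm=\Big(\rho\int\psi^2\Big)^{1/2}.$$

*Proof.* Write $\psi(u)=\chi([u,1])$ for $0<u\le1$, where $\chi$ is a finite signed measure on $(0,1]$. Then $S_n^\pm=\sup_{g\in\Theta_n}\pm\int g\,d\chi$. This functional of $g$ is continuous for the sup-norm. On $\mathcal S(c)$ it equals $\pm\int\dot g\,\psi$, whose maximum is $(c\int\psi^2)^{1/2}$. Apply Theorem 1.2 and Lemma 2.2. $\square$

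For the grids of Theorem 3.2(i), the upper limit thus exceeds the lower limit by the factor $\min(2,1/d)^{1/2}$.
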